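# A dispersion threshold for estimating causal effects on the shape of functional outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether any definition of the average shape of a functional outcome, up to time warping, can be both close to the data and uniformly estimable. Trajectories are piecewise linear on a grid of $T$ cells, have total variation at most one, and are compared in the elastic Fisher–Rao distance. There are absolute constants $C,c>0$ such that the following holds for $CT^{-1/2}\le r\le c$. If an average stays within $c$ of every population of diameter at most $r$, then the causal effect it defines has minimax risk at least $cr$ at every sample size, even in a randomised trial. The exponent $1/2$ is sharp. We construct an average that stays within $o(1)$ of populations of diameter up to $T^{-1/2-o(1)}$. Its effect is estimable at the root-$n$ rate, with a constant depending on $T$, when propensities are known and bounded below.

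The lower bound applies to Fréchet means, aligned means and every other choice of average. It also holds, after rescaling, for smooth outcomes. On the unit ball of $W^{k,2}$, no average that reproduces single curves is Hölder continuous in the Wasserstein distance with exponent above $1-1/k$.

## 1 Introduction

### 1.1 Background

A causal effect on a curve is usually defined by averaging the potential outcomes in each arm and comparing the two averages. Pointwise averaging blurs features that occur at different times in different subjects. Elastic analysis addresses this by comparing curves modulo time warping (Srivastava and Klassen, 2016). Raykov et al. (2025) define the dynamic average treatment effect as the distance between two Fréchet means, in the spirit of Kurisu et al. (2024), and consider the elastic distance as one choice. Chabassier et al. (2026) build causal estimands from a phase-centred elastic mean and prove that it is well defined under geometric assumptions.

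In a Sobolev norm, Raykov et al. (2025) obtain consistency from the contraction inequality of Sturm (2003). That argument is unavailable modulo warping. They therefore consider fixing a slice of the quotient, which restores root-$n$ estimation, and restricting the outcomes or the warps. We study how much any such repair can achieve, including repairs that replace the Fréchet mean altogether.

The closest statistical result is due to Hundrieser et al. (2024). They show that a given Fréchet-type mean cannot be estimated uniformly near a law at which it is not unique. Huckemann and Lytchak (2026) relate non-uniqueness to a topological obstruction. Such obstructions are also known for aggregation rules (Chichilnisky, 1980), measures of location (Ellis, 2013) and canonical representatives of orbits (Dym et al., 2024). Our use of the Borsuk–Ulam theorem to force a jump follows an idea of Dubins and Schwarz (1981).

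These results do not say how concentrated a population of curves must be before some estimable average represents it. The elastic space is a cone, hence contractible, so the question is quantitative. We determine the critical diameter as $T^{-1/2+o(1)}$. To our knowledge, neither half of this statement was known.

### 1.2 Illustration

Suppose a wearable sensor records a burst of tremor in which two motifs alternate, $ABAB\cdots$, about $N$ times, fading in and out. Exchanging the motifs is almost a time shift, so the bursts $ABAB\cdots$ and $BABA\cdots$ are at elastic distance $O(1/N)$. There are two familiar ways to summarise a population that contains both.

1. **Align by a fixed rule, then average.** The result is easy to estimate, but it may superimpose $A$ on $B$.
2. **Take a Fréchet mean.** The result is close to the data, but it may jump when the proportions change slightly.

Any summary that resembles the data must choose between the two orders at most places along the burst. If each motif occupies a large multiple of $N$ grid cells, the possible pairs of motifs contain a sphere of dimension proportional to $N$. A continuous rule is then undecided at all these places for some pair. The construction uses $T\asymp N^2$ cells, which explains the threshold.

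Section 2 fixes the causal model, and Section 3 proves the lower bound. Section 4 constructs a summary below the threshold, and Section 5 discusses limitations.

## 2 Causal Inference Preliminaries

We observe $n$ independent copies of $(X,V,Y)$, with treatment $X\in\{0,1\}$, baseline covariates $V$ and outcome $Y=Y^{(X)}$. The potential outcomes $Y^{(0)},Y^{(1)}$ have laws $\eta_0,\eta_1$.

**Assumption 1** (Ignorability). $Y^{(a)}\perp X\mid V$ for $a=0,1$.

**Assumption 2** (Positivity). The propensities $\pi_a(V)=P(X=a\mid V)$ are known and are at least $\alpha>0$.

With $\omega_a=\mathbf 1\{X=a\}/\pi_a(V)$, these assumptions give $\eta_a(A)=\mathbb E[\omega_a\mathbf 1\{Y\in A\}]$ and $\mathbb E\omega_a^2\le1/\alpha$. Our lower bounds hold in the *randomised trial*, where there are no covariates and $X$ is a fair coin independent of the potential outcomes.

## 3 Binary Treatment with Phase-Varying Outcomes

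### 3.1 Notation and setup

Let $\mathcal F$ be the set of absolutely continuous $f:[0,1]\to\mathbb R$ with $f(0)=0$. Write $L(f)=\int|\dot f|$ for the total variation and $q_f=\operatorname{sgn}(\dot f)|\dot f|^{1/2}$ for the square-root slope function (SRSF). A *warp* is an absolutely continuous increasing bijection between intervals whose derivative is positive almost everywhere. The elastic distance is
$$d(f,g)=\inf_\gamma\|q_f-q_{g\circ\gamma}\|_2 .$$
Let $\mathcal F_T$ consist of the $f\in\mathcal F$ with $L(f)\le1$ that are linear on every cell $[(j-1)/T,j/T]$.

**Definition 1.** A *summary* on a class $\mathcal C\subset\mathcal F$ is any map $\beta$ from laws on $\mathcal C$ to $\mathcal F$. Its treatment effect is
$$\varphi_\beta=d\big(\beta(\eta_1),\beta(\eta_0)\big).$$
The summary is *$(r,R)$-faithful* if, whenever $\eta$ is carried by a set of $d$-diameter at most $r$, we have $d(\beta(\eta),f)\le R$ for $\eta$-almost every $f$.

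We assume no continuity or invariance of $\beta$, and its values need not lie in $\mathcal C$. For the Fréchet mean, $\varphi_\beta$ is the effect $\varphi^{dATE}$ of Raykov et al. (2025).

The proofs use a continuous edit distance. For integrable functions $x,y$ on intervals, put
$$\operatorname{ed}(x,y)=\inf_\gamma\|x-(y\circ\gamma)\dot\gamma\|_1,$$
where $\gamma$ ranges over warps between their domains. For curves, put $\operatorname{ed}(f,g)=\operatorname{ed}(\dot f,\dot g)$.

A *word* is a measurable $\pm1$-valued function $x$ on an interval $[0,|x|]$. Its distance from the empty word is $|x|$. We write $xy$ for concatenation and $x[J]$ for the factor of $x$ on an interval $J$. The *word of a curve* $f$ is the derivative of its arc-length parametrisation, and has length $L(f)$. Dilating two words by a common factor multiplies their distance by that factor. The set $\mathcal W_M=\{\pm1\}^M$ of *lattice words* consists of the words with $M$ letters of unit length.

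**Lemma 1.**

(a) For curves, $d^2\le2\operatorname{ed}$, $\ \operatorname{ed}(f,g)\le(\sqrt{L(f)}+\sqrt{L(g)})\,d(f,g)$ and $|\sqrt{L(f)}-\sqrt{L(g)}|\le d(f,g)$. Inserting pauses or passing to arc length changes neither distance.

(b) For words, $\operatorname{ed}(xx',yy')\le\operatorname{ed}(x,y)+\operatorname{ed}(x',y')$ and $\operatorname{ed}(x[a,b],x[a',b'])\le|a-a'|+|b-b'|$. If $|x|=|y|$, then $\operatorname{ed}(x,y)\le\|x-y\|_1$.

(c) Let $\gamma$ be a warp between words $x$ and $y$, with cost $c(J)=\int_J|x-(y\circ\gamma)\dot\gamma|$. Then $\operatorname{ed}(x[J],y[\gamma J])\le c(J)$ and $\big||\gamma J|-|J|\big|\le c(J)$. In particular, $|\gamma(t)-t|$ is at most the total cost, and
$$\operatorname{ed}(x[J],y[J])\le3\operatorname{ed}(x,y)\tag{1}$$
for every interval $J$ contained in both domains.

(d) For $x,y\in\mathcal W_M$, $\operatorname{ed}(x,y)=2(M-\operatorname{lcs}(x,y))$, where $\operatorname{lcs}$ is the length of a longest common subsequence.

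*Proof.* See Appendix A. ∎

### 3.2 Discretisation and a lower bound for all summaries

Put $c_0=10^{-5}$. We have not optimised any constant.

**Theorem 2.** Let $2400\,T^{-1/2}\le r\le c_0$, and let $\beta$ be $(r,c_0)$-faithful on $\mathcal F_T$.

(i) For every $\tau>0$ there are laws $\eta,\eta'$, carried by one finite set of diameter at most $r$, with
$$\operatorname{TV}(\eta,\eta')\le\tau,\qquad d(\beta(\eta),\beta(\eta'))\ge4c_0r .$$

(ii) In the randomised trial, for every $n$,
$$\inf_{\hat\varphi}\ \sup_{\eta_0,\eta_1}\ \mathbb E|\hat\varphi-\varphi_\beta|\ge c_0r,$$
where the supremum is over pairs of laws carried by one finite set of diameter at most $r$.

We first build a sphere of motifs whose antipodal points have different shapes.

**Lemma 2.** For every $D\ge1$ there is an $L_1$-continuous map $v\mapsto x_v$ from the sphere $S^D$ to words of length one such that $\operatorname{ed}(x_v,x_{-v})\ge1/20$ for all $v$. Each $x_v$ is a concatenation of at most $400D$ constant words, each of length at most $1/(320D)$.

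*Proof.* Let $p=80D$ and $M=4p$. Draw independent uniform words $A_{i,+},A_{i,-}\in\mathcal W_4$ for $i\le p$. For $\sigma\in\{\pm\}^p$, let $W_\sigma=A_{1,\sigma_1}\cdots A_{p,\sigma_p}$.

The words $W_\sigma$ and $W_{-\sigma}$ are independent and uniform. By the counting argument of Chvátal and Sankoff (1975), they share a subsequence of length $0.95M$ with probability at most
$$\binom{M}{M/20}^22^{-0.95M}\le2^{-0.37M}.$$
There are only $2^{M/4}$ sign vectors. By Lemma 1(d), we can therefore fix the $A_{i,\pm}$ so that $\operatorname{ed}(W_\sigma,W_{-\sigma})\ge M/10=32D$ for every $\sigma$.

Choose $\xi_1,\dots,\xi_p\in\mathbb R^{D+1}$ such that any $D+1$ of them are linearly independent. The $(D+1)$-th smallest of the numbers $|\langle\xi_i,v\rangle|$ is positive and continuous on $S^D$. After scaling the $\xi_i$, it is at least one everywhere.

Let $y_i(v)$ be $\langle\xi_i,v\rangle$ clipped to $[-1,1]$. Define $W_v$ so that its $i$-th block copies $A_{i,+}$ on the initial fraction $(1+y_i(v))/2$ and $A_{i,-}$ on the remainder. Let $\sigma$ be a sign vector of $y(v)$. Then $W_v$ differs from $W_\sigma$ in at most $D$ blocks, and $W_{-v}$ differs from $W_{-\sigma}$ in at most $D$ blocks. Each block contributes at most $8$ to the $L_1$ distance, so
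$$\operatorname{ed}(W_v,W_{-v})\ge32D-16D=M/20 .$$
Let $x_v$ be $W_v$ dilated to length one. It has at most $M+p=400D$ pieces of length at most $1/M$. ∎

**Proposition 1.** Let $N\ge10^5$ be even. There is a finite set $\mathcal C_N$ of curves of total variation one, each made of at most $(800N)^2$ monotone pieces of height at most $N^{-2}$, with the following property. If $\beta$ is $(2/N,c_0)$-faithful on $\mathcal C_N$ and $\tau>0$, then there are laws $\eta,\eta'$ on one subset of diameter at most $2/N$ with
$$\operatorname{TV}(\eta,\eta')\le\tau,\qquad d(\beta(\eta),\beta(\eta'))\ge\frac1{5000N}.$$
The property persists if the curves of $\mathcal C_N$ are reparametrised.

*Proof.* **Step 1: bursts.** Apply Lemma 2 with $D=400N$. For $0\le i\le4N$, put $a_i=\min(i,N,4N-i)/N$. Let $F_v$ be the concatenation, over $1\le i<4N$, of the words $x_{(-1)^iv}$ dilated by $a_i^2$. Its length $\Lambda=\sum a_i^2$ lies in $[2N,4N]$. Define
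$$f_v(t)=\int_0^tF_v(\Lambda s)\,ds.$$
This curve has the stated total variation, number of pieces and heights. The map $v\mapsto f_v$ is $d$-continuous.

Up to pauses, $f_v$ has a parametrisation on $[1,4N+1]$ with SRSF $\Lambda^{-1/2}a_i\,x_{(-1)^iv}(t-i)$ on $[i,i+1]$. Replacing $a_i$ by $a_{i-1}$ gives a parametrisation of $f_{-v}$. Hence
$$d(f_v,f_{-v})^2\le\Lambda^{-1}\sum_{i=1}^{4N}(a_i-a_{i-1})^2=\frac2{\Lambda N}\le N^{-2}.\tag{2}$$

**Step 2: populations.** Choose a finite set $\mathcal U\subset S^D$ and a continuous partition of unity $(\chi_u)_{u\in\mathcal U}$ such that $\chi_u(v)>0$ implies $d(f_u,f_v)\le1/(3N)$. Let $\mathcal C_N=\{f_u:u\in\mathcal U\}$ and
$$\eta_v=\tfrac12\sum_{u}\big(\chi_u(v)+\chi_u(-v)\big)\delta_{f_u}.$$
Then $\eta_v=\eta_{-v}$, and $v\mapsto\eta_v$ is continuous in total variation. By (2), the support of $\eta_v$ has diameter at most $2/N$.

Faithfulness gives $d(\beta(\eta_v),f_v)\le c_0+1/(3N)\le2c_0$. Let $g_v$ be the word of $\beta(\eta_v)$ dilated by $\Lambda$. By Lemma 1(a),
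$$\operatorname{ed}(g_v,F_v)\le24c_0N,\qquad \operatorname{ed}(g_v,g_{v'})\le12N\,d\big(\beta(\eta_v),\beta(\eta_{v'})\big).\tag{3}$$

**Step 3: the summary chooses a phase somewhere.** Let $z_v$ be the $2$-periodic extension of $x_vx_{-v}$. The blocks with $a_i=1$ occupy an interval $[t_0,t_0+2N+1]$ that does not depend on $v$. On this interval $F_v$ is a factor of $z_v$. Divide $[t_0+N/2,t_0+3N/2]$ into $N/2$ windows of length two.

By (3), there is a warp from $g_v$ to $F_v$ of cost at most $25c_0N$. By Lemma 1(c), all the windows lie in the domain of $g_v$, and their images lie in $[t_0,t_0+2N]$. Some window $J$ has cost at most $50c_0$. Therefore
$$\operatorname{ed}(g_v[J],z_v[\theta,\theta+2])\le100c_0$$
for some real $\theta$. Rounding $\theta$ to a multiple of $1/400$ adds at most $1/400$. It follows that the sets
$$U_{J,\theta}=\big\{v:\operatorname{ed}(g_v[J],z_v[\theta,\theta+2])\le1/240\big\},\qquad\theta\in\tfrac1{400}\{0,\dots,799\},$$
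cover $S^D$. There are $400N=D$ of them.

**Step 4: an antipodal pair.** We use the Lusternik–Schnirelmann form of the Borsuk–Ulam theorem: if at most $D+1$ closed sets cover $S^D$, then one of them contains two antipodal points (Matoušek, 2003). Applied to the closures, it gives sequences $v_j\to v$ and $v_j'\to-v$ in a single $U_{J,\theta}$.

The factors $z_v[\theta,\theta+2]$ and $z_{-v}[\theta,\theta+2]$ contain complete antipodal motifs at the same position. By (1) and Lemma 2, their distance is at least $1/60$. Since $z_v$ is locally $L_1$-continuous in $v$,
$$\liminf_j\operatorname{ed}(g_{v_j}[J],g_{v'_j}[J])\ge\tfrac1{60}-\tfrac2{240}=\tfrac1{120}.$$
Now (1) and (3) give
$$\liminf_jd\big(\beta(\eta_{v_j}),\beta(\eta_{v_j'})\big)\ge\frac1{4320N}.$$

Both sequences of laws converge to $\eta_v$ in total variation. For large $j$, all their atoms are within $1/(2N)$ of $f_v$ or $f_{-v}$, so together they have diameter at most $2/N$. The argument involves the atoms only through $d$, and so is unaffected by reparametrising them. ∎

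*Proof of Theorem 2.* Choose an even $N\in[2/r,3/r]$. Then $(800N)^2\le T$. Split the pieces of each curve in $\mathcal C_N$ until there are $T$ of them, and traverse one piece linearly in each grid cell. This places $\mathcal C_N$ in $\mathcal F_T$. Part (i) follows from Proposition 1, because $1/(5000N)\ge4c_0r$.

For (ii), take $\tau=1/(2n)$ and compare $(\eta_0,\eta_1)=(\eta,\eta)$ with $(\eta,\eta')$. The first effect is zero and the second is at least $4c_0r$. The two sample laws are within $1/2$ in total variation. The two risks of any estimator therefore sum to at least $2c_0r$. ∎

### 3.3 Important special cases

#### 3.3.1 Sobolev outcomes

Let $W_1$ be the Wasserstein distance with ground cost $d$.

**Corollary 3.** For every integer $k\ge1$ there is $c_k>0$ such that the following holds for all sufficiently small $r$. If $\beta$ is $(r,c_kr^{1-1/k})$-faithful on the unit ball of $W^{k,2}$ in $\mathcal F$, then conclusions (i) and (ii) of Theorem 2 hold on that ball, with $c_k$ in place of $c_0$.

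Consequently, no summary on the ball with $d(\beta(\delta_f),f)=0$ for all $f$ satisfies
$$d(\beta(\eta),\beta(\eta'))\le C\,W_1(\eta,\eta')^{\kappa}\quad\text{for all }\eta,\eta'\tag{4}$$
with $C<\infty$ and $\kappa>1-1/k$.

*Proof.* Traverse the pieces of each curve in $\mathcal C_N$ in equal times. Use a fixed smooth, strictly increasing profile whose derivatives vanish at both endpoints. Each piece has height at most $N^{-2}$ and duration at least $(800N)^{-2}$, so the Sobolev norm is at most $A_kN^{2k-2}$ for a constant $A_k$.

Dividing all curves by this bound multiplies $d$ by $A_k^{-1/2}N^{1-k}$. Proposition 1 then holds in the unit ball, with diameter $2A_k^{-1/2}N^{-k}$, tolerance $c_0A_k^{-1/2}N^{1-k}$ and jump $A_k^{-1/2}N^{-k}/5000$. Take the least even $N$ for which this diameter is at most $r$. This proves (i), and (ii) follows as before.

A summary that reproduces single curves and satisfies (4) is $(r,Cr^\kappa)$-faithful. For small $r$, conclusion (i) therefore applies to it. The laws in (i) have $W_1(\eta,\eta')\le r\tau$, which contradicts (4) as $\tau\to0$. ∎

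Sturm's inequality is (4) with $C=\kappa=1$. The contraction step in the consistency proof of Raykov et al. (2025) thus has no elastic counterpart, whatever the average and the order $k$.

#### 3.3.2 Aligned means and Fréchet means

Fix any slicing map that selects a representative of each shape, and average the representatives or their SRSFs. On a finite set this summary is continuous in the weights. Proposition 1 shows that it cannot be faithful. For large $T$, some population of diameter at most $2400\,T^{-1/2}$ has its aligned mean at distance at least $c_0/2$ from every member.

In contrast, suppose that $\int d^2(\beta(\eta),f)\,d\eta(f)\le r^2$ whenever $\eta$ has diameter at most $r$. Fréchet means have this property. Such a summary is $(r,2r)$-faithful, so the risk bound of Theorem 2 applies when $2400\,T^{-1/2}\le r\le c_0/2$. On the pairs of laws considered there, $\varphi_\beta\le5r$. In the worst case, no amount of data improves on the estimate $\hat\varphi=0$ by more than a constant factor.

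## 4 Kernel-based Summaries below the Threshold

### 4.1 Averaging rules for lattice words

Let $\operatorname{ch}(x)$ be the number of sign changes of $x$. A law on $\mathcal W_M$ is *$(s,m)$-admissible* if its atoms have at most $m$ sign changes and pairwise distances at most $sM$. A *rule* is a continuous map from the simplex of laws on $\mathcal W_M$ to words of length $M$, with the $L_1$ topology.

Ostrovsky and Rabani (2007) proved that binary strings of length $\ell$ under edit distance embed into $\ell_1$ with distortion $\exp(O(\sqrt{\log\ell\log\log\ell}))$. By Lemma 1(d), the same holds for $(\mathcal W_\ell,\operatorname{ed})$. A finite $\ell_1$ metric is a squared Euclidean distance, and the lemma of Johnson and Lindenstrauss (1984) reduces its dimension. Hence, for $\ell\le M$, every $\mathcal D\subset\mathcal W_\ell$ with at least two elements has a feature map $\Phi:\mathcal D\to\mathbb R^K$ with
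$$K\le C\log|\mathcal D|,\qquad\operatorname{ed}(w,w')\le\|\Phi(w)-\Phi(w')\|^2\le\Delta(M)\operatorname{ed}(w,w').\tag{5}$$
Here $\Delta(M)=\exp(O(\sqrt{\log M\log\log M}))$. We take $\Delta$ nondecreasing and at least $1+\log M$. From now on, $C$ denotes absolute constants.

**Proposition 2.** Let $1/\epsilon\ge200$ and $h\ge0$ be integers, and put $B=\epsilon^{-7}$. Suppose that
$$B^h\mid M,\qquad0<s\le1,\qquad0<m<\epsilon^{-6h},\qquad Bm\le sM,\qquad ms^2\le\epsilon^{20}.$$
Then there is a rule $G$ such that every $(s,m)$-admissible law $\mu$ satisfies
$$\mathbb E_{Y\sim\mu}\operatorname{ed}(G(\mu),Y)\le C\,9^h\Delta(M)\,\epsilon M .$$

*Proof.* See Appendix B. ∎

The rule treats the word in blocks. Where the outcomes are far from periodic, averaging their pairwise offsets aligns them. Where they are nearly periodic, a kernel mean embedding supplies a short list of motifs, and the rule uses each motif on part of the block. The condition on $ms^2$ pays for the changes of motif.

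### 4.2 Uniform consistency and rates

Write $u_T=\sqrt{\log T\log\log T}$.

**Theorem 4.** There is an absolute constant $C$ such that, for all large $T$, some summary $\beta$ on $\mathcal F_T$ has the following properties.

(i) It depends only on the law of the shape, and it is $\big(T^{-1/2}\exp(-Cu_T),\ \exp(-u_T)\big)$-faithful.

(ii) Under Assumptions 1 and 2, an inverse probability weighted estimator satisfies
$$\mathbb E|\hat\varphi-\varphi_\beta|\le\frac{K_T}{\sqrt{\alpha n}}$$
for all laws $\eta_0,\eta_1$ on $\mathcal F_T$, where $K_T<\infty$ depends only on $T$.

*Proof.* **Step 1: parameters.** Write $u=u_T$, and fix $C_1$ with $\Delta(T^3)\le\exp(C_1u)$. Set
$$1/\epsilon=\lceil\exp((C_1+6)u)\rceil,\qquad m=T,\qquad s=\epsilon^{10}T^{-1/2},\qquad r=s/8 .$$
Let $h$ be the least integer with $\epsilon^{-6h}>T$, and let $M=B^hT$. Then $h\le1+u$ and $T^{13/6}<M\le BT^{13/6}$.

Since $1/\epsilon=T^{o(1)}$, for large $T$ we have $M\le T^3$ and $Bm\le sM$. Proposition 2 gives a rule $G$ with error at most $C\exp(-3u)M$.

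**Step 2: encoding.** For $f\in\mathcal F_T$, dilate its word by $M$ and pad it with $+1$ to length $M$. Sample the right-continuous version at the half-integers to obtain $w(f)\in\mathcal W_M$. This word has at most $T$ sign changes, and the sampling changes it by at most $2T$ in $L_1$. Label $f$ by the pair $(w(f),\lfloor ML(f)\rfloor)$.

For a law $\nu$ on the finite set of labels, let $\mu$ be its first marginal and $\bar L$ the mean of its second coordinate. Define
$$H(\nu)(t)=G(\mu)(Mt)\,\mathbf 1\{Mt\le\bar L\}.$$
This is a continuous map into $L_2[0,1]$. Its values lie in $\{0,\pm1\}$, so $H(\nu)$ is both the derivative and the SRSF of a curve $g_\nu$.

**Step 3: faithfulness.** Let $\eta$ be carried by a set of diameter at most $r$, and let $\nu$ be its law of labels. Two curves in that set are within $2r$ in edit distance, and their total variations differ by at most $2r$. Their lattice words are therefore within $4rM+4T\le sM$, so $\mu$ is $(s,m)$-admissible.

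For almost every $f$, the bound on $G$ and the triangle inequality give $\operatorname{ed}(G(\mu),w(f))\le(C\exp(-3u)+s)M$. By Lemma 1,
$$M\operatorname{ed}(g_\nu,f)\le3\operatorname{ed}(G(\mu),w(f))+(2rM+1)+2T\le C\exp(-3u)M .$$
Thus $d(g_\nu,f)\le C\exp(-3u/2)$.

By Bernstein approximation on the simplex, there is an $L_2$-valued polynomial $\tilde H$ with $\sup_\nu\|\tilde H(\nu)-H(\nu)\|_2\le\epsilon$. Let $\beta(\eta)$ be the curve with SRSF $\tilde H(\nu)$. This proves (i) for large $T$.

**Step 4: estimation.** Estimate the law of labels $\nu_a$ by
$$n^{-1}\sum_i\omega_{a,i}\,\delta_{\operatorname{label}(Y_i)},$$
and let $\hat\nu_a$ be its Euclidean projection onto the simplex. Then $\mathbb E\|\hat\nu_a-\nu_a\|^2\le1/(\alpha n)$. Let $\hat\varphi$ be the elastic distance between the curves with SRSFs $\tilde H(\hat\nu_1)$ and $\tilde H(\hat\nu_0)$. The polynomial $\tilde H$ is Lipschitz on the simplex, so (ii) follows from the triangle inequality. ∎

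Theorems 2 and 4 together identify the threshold.

**Corollary 5.** Fix $0<R\le c_0$. Let $r^*(T)$ be the supremum of the $r$ for which some $(r,R)$-faithful summary on $\mathcal F_T$ has an effect that can be estimated uniformly consistently in the randomised trial. For all large $T$,
$$T^{-1/2}\exp\big(-C\sqrt{\log T\log\log T}\big)\le r^*(T)\le2400\,T^{-1/2}.$$

## 5 Discussion

Refining the grid makes shape averaging harder in the worst case. Populations of diameter somewhat below $T^{-1/2}$ admit an average that is both representative and uniformly estimable. At a constant multiple of $T^{-1/2}$, no choice of slice, penalty or loss function achieves both. Uniform guarantees in that range need further restrictions on the outcomes, such as excluding long, nearly periodic stretches. Consistency at each fixed law is not ruled out.

The results are asymptotic, and their constants say little about grids of practical size. The summary in Theorem 4 serves to show sharpness. We do not bound $K_T$ or its computational cost, and it reproduces a single curve only approximately. We also leave open whether the subpolynomial factor in Corollary 5 can be removed, and whether the exponent $1-1/k$ in Corollary 3 is attained for $k\ge2$.

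## A Fisher–Rao distance via words

*Proof of Lemma 1.* (a) For real $a,b$,
$$\tfrac12(a-b)^2\le\big|a|a|-b|b|\big|\le|a-b|(|a|+|b|).$$
Apply this to SRSFs, integrate, and use Cauchy–Schwarz. The third inequality holds because $\|q_f\|_2^2=L(f)$.

The statement about pauses is standard (see Bruveris, 2016). Let $\sigma$ be a nondecreasing absolutely continuous surjection between intervals. The map $x\mapsto(x\circ\sigma)\dot\sigma$ is an $L_1$ isometry. Its value depends continuously on $\dot\sigma\in L_1$ when $x$ is continuous, and hence for every integrable $x$. Approximating $\sigma$ by warps shows that $(x\circ\sigma)\dot\sigma$ is at edit distance zero from $x$. The elastic distance between the corresponding curves then vanishes too.

(b) Concatenate warps for the first inequality. A factor paired with the empty word can be squeezed onto an arbitrarily short interval, at a cost tending to its length. The second inequality follows by deleting and inserting the ends. For the last claim, use the identity warp.

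(c) Restrict $\gamma$ to $J$, and note that $|x-(y\circ\gamma)\dot\gamma|\ge|1-\dot\gamma|$. To obtain (1), move the two endpoints of $\gamma J$ back to those of $J$ using (b).

(d) Deleting the letters outside a common subsequence gives the upper bound. Conversely, a warp has cost $2M-2\sum w_{ij}$, where the sum is over pairs with $x_i=y_j$. Here $w_{ij}$ is the integral of $\min(1,\dot\gamma)$ over the part of letter $i$ that is mapped into letter $j$.

The $w_{ij}$ form a fractional bipartite matching. Their support therefore contains a matching of size at least $\sum w_{ij}$. Since $\gamma$ is increasing, this matching is a common subsequence. ∎

## B Construction of the averaging rule

### B.1 Splicing and trimming

Take a fixed finite list of words of a common length $\lambda$ and a probability vector $(p_i)$. Divide $[0,\lambda]$ into consecutive intervals of lengths $p_i\lambda$. The *splice* copies the $i$-th word on the $i$-th interval. It is $L_1$-continuous in the weights and the words.

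**Lemma 3** (Blending). Fix an interval $I\subset[0,M]$ and $\delta>0$. Let $G_1,G_2$ be continuous maps from laws on $\mathcal W_M$ to words of length $|I|$, with errors $Q_i(\mu)=\mathbb E_\mu\operatorname{ed}(G_i(\mu),Y[I])$. Then some continuous map has error at most $9(\min_iQ_i(\mu)+\delta)$ for every $\mu$.

*Proof.* Put $a_i=Q_i+\delta$ and $a=\min_ia_i$. These are positive continuous functions of $\mu$. Splice $G_1(\mu)$ and $G_2(\mu)$ with weights proportional to $(2a-a_i)_+$. By (1), the error is at most three times the sum of the $Q_i$ with positive weight. That sum is at most $3a$. ∎

**Lemma 4** (Trimming). For $s,m>0$ there is a continuous map $\mu\mapsto\mu^\circ$ on laws on $\mathcal W_M$ with the following property. Suppose that independent $Y,Y'\sim\mu$ satisfy $\mathbb E\operatorname{ed}(Y,Y')\le sM/8$ and $\mathbb E\operatorname{ch}(Y)\le m/4$. Then $\mu^\circ$ is $(s,m)$-admissible, and every word $g$ satisfies
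$$\mathbb E_\mu\operatorname{ed}(g,Y)\le\mathbb E_{\mu^\circ}\operatorname{ed}(g,Y)+sM/2.$$

*Proof.* Put
$$\bar e(x)=\mathbb E_\mu\operatorname{ed}(x,Y),\qquad \psi(x)=\mathbf 1\{\operatorname{ch}(x)\le m\}\Big(1-\frac{2\bar e(x)}{sM}\Big)_+,\qquad a=\mathbb E_\mu\psi .$$
For a fixed word $x_0$, define
$$\mu^\circ=\frac{\psi\mu+(1/2-a)_+\delta_{x_0}}{\max(a,1/2)}.$$
The hypotheses give $a\ge1/2$. Every atom $x$ of $\mu^\circ$ then has $\operatorname{ch}(x)\le m$ and $\bar e(x)<sM/2$. Both conclusions follow from the triangle inequality. ∎

### B.2 Proof of Proposition 2

If $m<1$, the atoms of an admissible law are constant words. The two constant words are at distance $2M$, so the law is a point mass. The splice of all lattice words with weights $\mu$ then has error zero. This covers $h=0$.

We proceed by induction on $h$ and assume $m\ge1$. Then $s\le\epsilon^{10}$. Put
$$\lambda=M/B,\qquad b=\lceil2sM\rceil,\qquad\ell=b/\epsilon,\qquad s'=s\epsilon^{-3},\qquad m'=m\epsilon^6 .$$
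The hypotheses give
$$s\lambda\ge1,\qquad b\le3sM\le3\epsilon^3\lambda,\qquad\ell\le3\epsilon^2\lambda,\qquad m\ell^2/\lambda\le9\epsilon^4\lambda.\tag{6}$$
The parameters $(\lambda,s',m')$ satisfy the hypotheses of the proposition with $h-1$ in place of $h$. Let $G'$ be the resulting rule, with error at most $E_{h-1}\lambda$. Write $\Delta=\Delta(M)$.

All maps below are defined and continuous for every $\mu$. Admissibility is used only to bound their errors.

**Step 1: local offsets.** Divide $[0,M]$ into $B$ blocks of length $\lambda$. For a block $I$ other than the first and last, let $I^+$ be $I$ enlarged by $3b$ on each side. For $x,y\in\mathcal W_M$, fix an integer $u_{xy}\in[-b,b]$ that minimises $\operatorname{ed}(x[I^+],y[I^++u])$, and call the minimum $\rho_{xy}$. By (1),
$$\operatorname{ed}\big(x[I+a],y[I+a+u_{xy}]\big)\le3\rho_{xy}\qquad(|a|\le3b).\tag{7}$$

Let $\mu$ be admissible, and let $x,y$ be atoms. Take a warp between them of cost at most $2sM$. Round its displacement at the left end of $I^+$ towards zero. Lemma 1(b) and (c) then give $\rho_{xy}\le2c(I^+)+2$. Each point lies in at most two enlarged blocks, so
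$$\sum_I\rho_{xy}\le8sM+2B\le10sM.$$

Let $\bar\rho=\mathbb E\rho_{YY'}$ for independent $Y,Y'\sim\mu$. Call an interior block *good* if
$$\bar\rho\le s\lambda/\epsilon,\qquad\mathbb E\operatorname{ch}(Y[I^+])\le m'/4 .$$
By Markov's inequality, at most $10\epsilon B+8\epsilon B+2\le20\epsilon B$ blocks are not good.

Call $I$ *aperiodic* if every atom $z$ satisfies
$$\operatorname{ed}(z[I],z[I+k])\ge\epsilon|k|\quad\text{for all integers }|k|\le3b.\tag{8}$$
We build one candidate for good aperiodic blocks and another for blocks where (8) fails.

**Step 2: the aperiodic candidate.** Put $c_x=\mathbb E_{Z\sim\mu}u_{Zx}$. Round $c_x$ at random to an adjacent integer $\tilde c_x$, preserving its mean. Let $\nu$ be the law of $W=Y[I+\tilde c_Y]$, which depends continuously on $\mu$. Define $G_1(\mu)=G'(\nu^\circ)$, trimming with the parameters $(\lambda,s',m')$.

Suppose that $I$ is good and aperiodic. For atoms $z,x,y$, let $k=u_{zx}+u_{xy}-u_{zy}$. Apply (7) along the chain
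$$z[I],\quad x[I+u_{zx}],\quad y[I+u_{zx}+u_{xy}],\quad z[I+k].$$
Together with (8), this gives $\epsilon|k|\le3(\rho_{zx}+\rho_{xy}+\rho_{zy})$. Averaging over $z,x,y$ yields
$$\mathbb E|c_Y+u_{YY'}-c_{Y'}|\le9\bar\rho/\epsilon.$$

Each rounding costs at most two. One more use of (7) shows that independent copies $W,W'$ satisfy
$$\mathbb E\operatorname{ed}(W,W')\le4+3\bar\rho+18\bar\rho/\epsilon\le25s\lambda/\epsilon^2\le s'\lambda/8 .$$
Also $\mathbb E\operatorname{ch}(W)\le m'/4$. Lemma 4 and the induction hypothesis give
$$\mathbb E\operatorname{ed}(G_1(\mu),Y[I])\le E_{h-1}\lambda+s'\lambda/2+2b\le(E_{h-1}+\epsilon)\lambda.\tag{9}$$

**Step 3: the periodic candidate.** Divide $I$ into $p=\lfloor\lambda/\ell\rfloor$ windows $J$ of length $\ell$ and a remainder. Let
$$\mathcal D=\{w\in\mathcal W_\ell:\operatorname{ch}(w)\le4m\ell/\lambda\},$$
and take $\Phi:\mathcal D\to\mathbb R^K$ from (5). Since $|\mathcal D|\le2\ell^{4m\ell/\lambda}$, (6) gives
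$$K\ell\le C\big(\ell+m\ell^2\lambda^{-1}\log M\big)\le C\Delta\epsilon\lambda.\tag{10}$$

For $w\in\mathcal W_\ell$, let $\hat w$ be a nearest element of $\mathcal D$. Form the mean embedding
$$\bar\Phi(\mu)=\frac1p\sum_J\mathbb E\,\Phi\big(\widehat{Y[J]}\big).$$
Triangulate a cube containing $\Phi(\mathcal D)$ into simplices of diameter at most one. For each vertex $\xi$, choose $w_\xi\in\mathcal D$ with $\Phi(w_\xi)$ nearest to $\xi$. Repeat $w_\xi$ exactly $p$ times and pad it to length $\lambda$.

Let $G_2(\mu)$ be the splice of these words, weighted by the barycentric coordinates of $\bar\Phi(\mu)$. This map is continuous, and at most $K+1$ of the weights are positive.

**Step 4: error of the periodic candidate.** Suppose that (8) fails for an atom $z$. There are then an integer $1\le k\le3b$ and an interval $I'\in\{I,I-k\}$ with a warp $\gamma:I'\to I'+k$, between the two factors of $z$, of cost less than $\epsilon k$. By Lemma 1(c), $k/2\le\gamma(t)-t\le2k$.

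Iterate $\gamma$ from the left end of $I'$. This divides $z[I']$ into pieces $P_1,\dots,P_q$ with lengths in $[k/2,2k]$, and a remainder of length at most $2k$. The warp maps each piece onto the next, so $\sum_i\operatorname{ed}(P_i,P_{i+1})<\epsilon k$. Every piece is therefore within $\epsilon k$ of $P=P_1$. Since $q\le2\lambda/k$, every atom $y$ satisfies
$$\operatorname{ed}(y[I],P^q)\le3sM+4k+2\epsilon\lambda\le3\epsilon\lambda .$$

Let $w_0$ be the initial factor of length $\ell$ of $PPP\cdots$. Take a warp from $y[I]$ to $P^q$ of cost at most $4\epsilon\lambda$. By Lemma 1 and periodicity, $\operatorname{ed}(y[J],w_0)\le2c(J)+2|P|$. As $|P|\le6\epsilon\ell$ and $p\ge\lambda/(2\ell)$,
$$\frac1p\sum_J\operatorname{ed}(y[J],w_0)\le28\epsilon\ell .$$

At least half of the windows of $z$ belong to $\mathcal D$. One of these, say $w^*$, is within $56\epsilon\ell$ of $w_0$. Hence $p^{-1}\sum_J\operatorname{ed}(y[J],w^*)\le84\epsilon\ell$ for every atom $y$. Since $\operatorname{ed}(\hat w,w^*)\le2\operatorname{ed}(w,w^*)$, Jensen's inequality and (5) give
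$$\|\bar\Phi(\mu)-\Phi(w^*)\|^2\le168\Delta\epsilon\ell .$$

Every vertex $\xi$ with positive weight lies within distance one of $\bar\Phi(\mu)$, and $\epsilon\ell\ge1$. Thus
$$\operatorname{ed}(w_\xi,w^*)\le\|\Phi(w_\xi)-\Phi(w^*)\|^2\le4\|\xi-\Phi(w^*)\|^2\le C\Delta\epsilon\ell .$$
In all but at most $K$ windows, $G_2(\mu)$ equals one such $w_\xi$. The other windows and the remainder cost at most $2(K+1)\ell$. By (10),
$$\mathbb E\operatorname{ed}(G_2(\mu),Y[I])\le C\Delta\epsilon\lambda.\tag{11}$$

**Step 5: assembly.** On each interior block, blend $G_1$ and $G_2$ by Lemma 3 with $\delta=\epsilon\lambda$. Use a constant word on the two end blocks, and let $G(\mu)$ be the concatenation.

Every good block satisfies (9) or (11), and every other block costs at most $2\lambda$. The error of $G$ is therefore at most $E_hM$, where
$$E_h\le9E_{h-1}+C\Delta\epsilon,\qquad E_0=0 .$$
Since $\Delta$ is nondecreasing, this gives $E_h\le C\,9^h\Delta(M)\,\epsilon$. ∎
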